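# Optimal Strongly Consistent Tests of Independence with Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A test of independence is strongly consistent if, for every distribution, it almost surely makes only finitely many errors along an i.i.d. stream. We determine, up to constant factors, how weak a dependence such a test can detect at all large times $n$ when its memory has a fixed number $S\ge3$ of states. The updates may be randomized and may depend on time. For distributions on the unit cube and the kernel distance with fixed Gaussian or Laplace kernels, the optimal separation from independence is $\ln\ln\ln n/(\ln n)^{S-2}$. For the $L_1$ distance and densities on the cube with bounded derivatives up to a fixed order, it is $\ln\ln n\cdot\ln\ln\ln n/(\ln n)^{S-2}$, whatever the dimension and the order. The triple logarithm is the cost of making finitely many errors. The double logarithm is forced by unknown marginals, through a sign constraint on how finite-state procedures respond to rare events.

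## 1. Introduction

Let $(X_1,Y_1),(X_2,Y_2),\ldots$ be i.i.d. copies of a random vector $(X,Y)$ in $\mathbb R^d\times\mathbb R^{d'}$, with law $\nu$ and marginals $\mu_1,\mu_2$. After each observation a decision $D_n\in\{0,1\}$ is required, where $D_n=1$ rejects
$$\mathcal H_0:\ \nu=\mu_1\times\mu_2 .$$
A test is *strongly consistent* if, for every $\nu$, almost surely all but finitely many decisions are correct. Gretton and Györfi (2009) constructed such tests from $L_1$, log-likelihood and kernel statistics, and recommended them for data streams. Their tests store a growing table of counts or the whole sample. We ask what can be achieved when the memory does not grow.

An *$S$-state test* has a fixed initial state and the form
$$Z_n=\Psi_n(Z_{n-1},X_n,Y_n,\zeta_n)\in\{1,\ldots,S\},\qquad D_n=d_n(Z_n).$$
The $\zeta_n$ are independent randomizers, and $\Psi_n,d_n$ are arbitrary measurable maps. As in Cover (1969), the clock is not counted as memory.

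We use two measures of dependence. The first is the kernel distance $\gamma$, given by
$$\gamma(\nu)^2=\int\left|\mathbf E e^{iu\cdot X+iv\cdot Y}-\mathbf E e^{iu\cdot X}\,\mathbf E e^{iv\cdot Y}\right|^2\Lambda(du,dv). \tag{1}$$
Here $\Lambda$ is a probability measure with full support and a finite moment of some positive order. This includes the Hilbert–Schmidt independence criterion with Gaussian or Laplace kernels of fixed bandwidth. Let $\mathcal K(\epsilon)$ be the set of all distributions on $[0,1]^{d+d'}$ with $\gamma(\nu)\ge\epsilon$.

The second is the $L_1$ distance. Fix an integer $s\ge1$ and $R>0$. Let $\mathcal F$ consist of the densities on $[0,1]^{d+d'}$ whose partial derivatives of orders $1,\ldots,s$ are continuous and bounded by $R$. Let $\mathcal L(\epsilon)$ consist of those $f\in\mathcal F$ with $\|f-f_1f_2\|_1\ge\epsilon$, where $f_1,f_2$ are the marginal densities.

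For $\mathcal A=\mathcal K$ or $\mathcal L$, we call $\epsilon_n$ the *optimal separation* if there are constants $c,C>0$ with two properties. Some strongly consistent $S$-state test satisfies
$$\lim_{n\to\infty}\ \inf_{\nu\in\mathcal A(C\epsilon_n)}\mathbf P_\nu\{D_t=1\text{ for all }t\ge n\}=1, \tag{2}$$
and every strongly consistent $S$-state test satisfies
$$\liminf_{n\to\infty}\ \inf_{\nu\in\mathcal A(c\epsilon_n)}\mathbf P_\nu\{D_n=1\}=0. \tag{3}$$
We prove that, for every fixed $S\ge3$, the optimal separations are
$$r_n=\frac{\ln\ln\ln n}{(\ln n)^{S-2}}\quad\text{for }\mathcal K,\qquad\qquad r_n^*=\frac{\ln\ln n\cdot\ln\ln\ln n}{(\ln n)^{S-2}}\quad\text{for }\mathcal L .$$
The restrictions to the cube and to $\mathcal F$ concern only the rates. Our tests are strongly consistent for all distributions on $\mathbb R^d\times\mathbb R^{d'}$.

Testing with a time-varying finite memory goes back to Cover (1969), who decided between two hypotheses on a coin with four states. Koplowitz (1975) reduced this to three, and Hirschler and Cover (1975) gave an eight-state test for the rationality of the bias. Berg et al. (2023) survey the area.

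The closest quantitative results concern the coin problem at a fixed sample size. With $S$ states and $n$ tosses, the smallest detectable bias has order $(\ln n)^{-(S-2)}$ (Brody and Verbin, 2010; Steinberger, 2013; Steinke et al., 2014). This theorem accounts for the denominators of our rates, and we use it throughout. The numerators come from two features that the coin problem lacks: errors must eventually stop, and the null hypothesis is infinite-dimensional.

Without a memory constraint, continual monitoring costs an iterated logarithm (Farrell, 1964). Sequential nonparametric tests in that setting are given by Balsubramani and Ramdas (2016) and Podkopaev et al. (2023). Theorem 6 is a finite-memory counterpart of Farrell's bound. To our knowledge, it and the $L_1$ lower bound in Theorem 9 are new, as are the matching tests.

Section 2 gives sensitivity bounds and a general construction. Section 3 treats the kernel distance, and Section 4 the $L_1$ distance. The structural result behind the $L_1$ lower bound is proved in Appendix A.

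## 2. Finite-state procedures

We write $\ell=\ln n$ and take $n$ large. Constants $C$ may change from line to line. They depend on fixed parameters, such as the number of states, but never on the test or chain considered.

### 2.1 Sensitivity bounds

A *chain* is a time-inhomogeneous Markov chain with a fixed initial state, at most $n$ steps, and transition probabilities $q_t(y,z)$. A chain *with $w$ live states* has, at each time, at most $w$ states besides one absorbing state. On entering that state it is *killed*.

A *direction* is an array $\dot q_t(y,z)$ with zero row sums and $|\dot q|\le q$. Dots denote derivatives in $\theta$ along $q+\theta\dot q$. For $|\theta|\le1/2$, the array $\dot q/2$ is a direction at $q+\theta\dot q$. Bounds valid for all chains therefore hold along this segment.

If the observations have density $f$, a test is a chain whose transition probabilities have the form $\int gf$ with $0\le g\le1$. Any perturbation $h$ with $\int h=0$ and $|h|\le f$ induces a direction.

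We use the coin theorem in the following form (Steinke et al., 2014, Theorem 1.5). Suppose $P:\{-1,1\}^n\to\{0,1\}$ is computed by a deterministic time-varying machine with $w\ge2$ states that reads each input once, in order. Then, for uniform $\xi$,
$$\sum_{t=1}^n|\mathbf E\{P(\xi)\xi_t\}|\le C_w\,\ell^{w-2}. \tag{4}$$

**Lemma 1** *(i) If a chain has at most $w\ge2$ states at each time, the probability $F$ of any set of final states satisfies $|\dot F|\le C\ell^{w-2}$.*

*(ii) In a chain with $w\ge1$ live states, let $A$ be the probability of being killed, and $U$ that of ending in a given live state. For every fixed $K>0$,*
$$|\dot A|\le C\ell^{w-1}(A+n^{-K}),\qquad |\dot U|\le C\ell^{w}(U+n^{-K}).$$

**Proof** (i) Consider the machine that reads a sign $\xi_t$ and moves according to $q_t+\xi_t\dot q_t$. Independent signs of mean $\theta$ produce the chain $q+\theta\dot q$. Given its randomization, the machine is deterministic, and the derivative at zero is $\sum_t\mathbf E\{P(\xi)\xi_t\}$. Apply (4) and average.

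(ii) If $A=0$ then $\dot A=0$. Otherwise run $N=\lceil 1/(2A)\rceil\le1/A$ copies in succession, sharing the absorbing state. This uses $w+1$ states, so (i) gives
$$N(1-A)^{N-1}|\dot A|\le C\ln^{w-1}(nN).$$
Since $(1-A)^{N-1}\ge1/2$, we obtain $|\dot A|\le CA\ln^{w-1}(n/A)$, which implies the first bound.

For the second, regard the absorbing state as live, and kill at the last step exactly when the given state is reached. Then $U$ is the killing probability of a chain with $w+1$ live states. ■

### 2.2 A general strongly consistent test

A *$w$-trial* uses $w$ states, reads a fixed number of fresh observations, and reports success or failure in its last transition. The *mass* of a list of trials is the sum of their success probabilities. A *conjunction* is a 2-trial that passes step $t$ with probability $g_t(X_t,Y_t)$ and succeeds if all steps are passed. Its success probability is $\prod_t\int g_t\,d\nu$.

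Three operations are available for $w\ge2$.

- Randomizing the last step *thins* a trial, multiplying its success probability by any chosen constant in $[0,1]$.
- Appending a conjunction to a $w$-trial gives a $w$-trial whose success probability is the product of the two.
- From $w$-trials with success probabilities $p_i$, we obtain a $(w+1)$-trial with success probability $\prod_i(1-p_i)$. The extra state records that one of them has succeeded.

For functions $g:\mathbb R^d\to[0,1]$ and $g':\mathbb R^{d'}\to[0,1]$, put
$$a=\mathbf Eg(X),\qquad b=\mathbf Eg'(Y),\qquad \Delta=\mathbf E\{g(X)g'(Y)\}-ab.$$
For an integer $J\ge1$, let $\Phi(a)=\sum_{i=0}^{J-1}(1-a)^i$. The construction rests on the identity
$$\rho:=1+\Delta\Phi(a)\Phi(b)=(1-a)^J+a\Phi(a)(1-b)^J+\mathbf E\{g(X)g'(Y)\}\,\Phi(a)\Phi(b). \tag{5}$$
Under $\mathcal H_0$ we have $\rho=1$, whatever the marginals. The right side is the mass of at most $3J^2$ conjunctions of length at most $2J$.

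Let $N$ be a large integer and $\lambda=\ln N$. A *dictionary* consists of an integer $J$ and finitely many pairs $(g_l,g_l')$ with weights $\omega_l$. Each weight is the success probability of a conjunction of length at most two, and $\sum_l\omega_l\le1$ for every $\nu$. Both $J$ and the number of pairs are bounded by a fixed power of $\lambda$. Define
$$\delta_l=\big((-1)^{S-1}\Delta_l\big)_+\Phi(a_l)\Phi(b_l),\qquad \delta(\nu)=\Big(\sum_l\omega_l\delta_l^2\Big)^{1/2},$$
$$k=\lfloor\lambda/\ln(3J^2)\rfloor,\qquad \kappa=2^{2-S}k\lambda^{S-3}.$$
We now apply to (5) the alternating amplification used for approximate majority and the coin problem (Amano, 2009; Brody and Verbin, 2010).

**Lemma 2** *For $S\ge3$ and large $N$, there is a list of $(S-1)$-trials, of total length at most $N^{2S-1}$, whose mass $I$ satisfies $I\le2$ under $\mathcal H_0$, and*
$$I\ge\tfrac12e^{\kappa\epsilon/2}-3\qquad\text{whenever }\ \delta(\nu)\ge\epsilon\ \text{ and }\ 1\le\kappa\epsilon\le\lambda^{1/3}.$$

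**Proof** Fix $l$. Expanding $\rho_l^k$ by (5) gives at most $N$ conjunctions, each of length at most $2Jk$, with mass $\rho_l^k$.

Given a list of $w$-trials of mass $v$, thin each trial by $\lambda/N$ and repeat it $N$ times. Form the $(w+1)$-trial that succeeds when all of these fail, and take $N$ copies of it. Since $p\le-\ln(1-p)\le p(1+p)$ for $p\le1/2$, the new list has mass
$$v^+=\exp\{\lambda(1-v(1+\vartheta))\},\qquad 0\le\vartheta\le\lambda/N. \tag{6}$$
Apply this operation $S-3$ times, and call the resulting mass $v_l$. Append the conjunction for $\omega_l$ to each trial and pool the lists, so that $I=\sum_l\omega_lv_l$. The total length is $\lambda^{O(1)}N^{2S-5}$. Under $\mathcal H_0$, (6) gives $v_l=1+O(\lambda^S/N)\le2$.

For $8\lambda/N\le\eta\le1$, (6) also shows that
$$v\ge e^{\eta}\ \Rightarrow\ v^+\le e^{-\lambda\eta/2},\qquad v\le e^{-\eta}\ \Rightarrow\ v^+\ge e^{\lambda\eta/2}.$$
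Put $t=\min(\delta_l,\sqrt\lambda/\kappa)\le1$, and suppose $\kappa t\ge1$. Then $(-1)^{S-1}\ln\rho_l^k\ge kt/2$. The numbers $(kt/2)(\lambda/2)^i$, $0\le i\le S-4$, lie in the permitted range of $\eta$, so $v_l\ge e^{\kappa t}$. In all cases, therefore,
$$v_l\ge\exp\{\min(\kappa\delta_l,\sqrt\lambda)\}-3.$$

Suppose the indices with $\kappa\delta_l>\sqrt\lambda$ contribute at least $\epsilon^2/2$ to $\delta(\nu)^2$. As $\delta_l\le J^2$, their total weight is at least $\lambda^{-O(1)}$. Hence $I\ge\lambda^{-O(1)}e^{\sqrt\lambda}$, which suffices. Otherwise the remaining indices contribute at least $\epsilon^2/2$. Jensen's inequality for the convex function $u\mapsto\cosh(\kappa\sqrt u)$, with the unused weight placed at zero, gives $I\ge\cosh(\kappa\epsilon/\sqrt2)-3$. ■

**Proposition 3** *Let $S\ge3$ and $\alpha\in(0,1)$. For each large $j$, let a dictionary be given for $N_j=\lceil\exp 2^j\rceil$, with associated $\delta^{(j)}$ and $\kappa_j$. Put*
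$$\mathcal B_j=\{\nu:\delta^{(j)}(\nu)\ge8\ln j/\kappa_j\}.$$
*There is a strongly consistent $S$-state test whose probability of ever rejecting under $\mathcal H_0$ is at most $\alpha$, and for which*
$$\inf_{\nu\in\mathcal B_{j(n)}}\mathbf P_\nu\{D_t=1\text{ for all }t\ge n\}\to1,$$
*where $|j(n)-\log_2\ln n|\le C_S$ for large $n$.*

**Proof** List in one sequence all pairs from all dictionaries, together with $(1_A,1_B)$ and $(1_A,1-1_B)$ for all rational boxes $A,B$. Denote their covariances by $\bar\Delta_1,\bar\Delta_2,\ldots$. These all vanish under $\mathcal H_0$. Under any alternative, one of them is positive.

By (5) with $J=1$, each of $1\pm\bar\Delta_l$ is the mass of three conjunctions. Hence
$$P_j=j^{-3}\sum_{l\le j}(1+\bar\Delta_l)^j\qquad\text{and}\qquad P_j'=\prod_{l\le j}(1-\bar\Delta_l^2)^j$$
are masses of lists of conjunctions of total length $e^{O(j^2)}$.

On $\mathcal B_j$, some pair of dictionary $j$ has $|\Delta|$ bounded below by a positive number depending only on $j$. So there is $h(j)>j$ with $\sum_{i>h(j)}P_i'\le1/j$ on $\mathcal B_j$. Choose $i_1<i_2<\cdots$ with $i_{r+1}>\max_{j\le i_r}h(j)$. Set $e_{i_r}=1/r$, and $e_i=0$ for other $i$. Then
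$$\sum_ie_i=\infty,\qquad \sup_{\nu\in\mathcal B_j}\sum_{i>j}e_iP_i'\to0, \tag{7}$$
because $(j,h(j)]$ contains at most one $i_r$.

The test begins by accepting, and runs stages $j=j_0,j_0+1,\ldots$, each padded to length $N_j^{2S}$. In the manner of Cover (1969) and Koplowitz (1975), a stage has two phases.

- *Reset.* If the decision is to accept, it is held in one state. Otherwise the other states, all rejecting, run the list of mass $e_jP_j'$. Any success changes the decision.
- *Alarm.* If the decision is to reject, it is held in one state. Otherwise the other $S-1$ states, all accepting, run the list of Lemma 2 thinned by $j^{-2}$, followed by the list of mass $P_j$. Any success changes the decision.

We may regard each trial as having an outcome whether or not it is run, and these outcomes are independent. A list of mass $v$ contains a success with probability between $1-e^{-v}$ and $v$.

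Under $\mathcal H_0$, the alarm mass is at most $3/j^2$, whose sum is below $\alpha$ for large $j_0$. The reset masses $e_j$ have infinite sum. Under an alternative, $P_j\to\infty$ and $\sum_jP_j'<\infty$. The Borel–Cantelli lemmas give strong consistency.

Let $j(n)$ be the last stage completed by time $n$. On $\mathcal B_j$, the alarm mass of stage $j$ is at least $j^2/2-3$. By (7), the probability of any later reset tends to zero uniformly. ■

## 3. Kernel-based distance

### 3.1 Strongly consistent test

**Theorem 4** *Let $S\ge3$. There is $C=C(S,d,d',\Lambda)$ such that, for each $\alpha\in(0,1)$, some strongly consistent $S$-state test satisfies (2) with $\mathcal A=\mathcal K$ and $\epsilon_n=r_n$. Under $\mathcal H_0$, its probability of ever rejecting is at most $\alpha$.*

**Proof** Take $J=1$. With a frequency $(u,v)$, associate the eight pairs
$$g(x)=\frac{1+p(u\cdot x)}2,\qquad g'(y)=\frac{1\pm p'(v\cdot y)}2,\qquad p,p'\in\{\cos,\sin\}.$$
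The average of $\delta_l^2$ over these pairs is $\frac1{128}\sum_{p,p'}\operatorname{cov}(p(u\cdot X),p'(v\cdot Y))^2$. This is at least $1/256$ times the integrand in (1).

That integrand is bounded and Lipschitz in $(u,v)$, uniformly over distributions on the cube. Round the frequencies to a grid of mesh $\lambda^{-2S}$, and discard those outside a ball whose radius is a sufficiently high fixed power of $\lambda$. By the moment condition, the integral changes by $O(\lambda^{-2S})$.

Give each pair one eighth of the $\Lambda$-mass of its grid cell. This is a dictionary with
$$\delta(\nu)\ge\gamma(\nu)/16-O(\lambda^{-S}),\qquad\kappa\asymp\lambda^{S-2}.$$
In Proposition 3 we have $\lambda\asymp\ln n$ and $\ln j(n)\sim\ln\ln\ln n$. Hence $\mathcal K(Cr_n)\subset\mathcal B_{j(n)}$ for a suitable $C$ and all large $n$. ■

### 3.2 Lower bound

Both lower bounds use the times
$$n_j=\lceil\exp\exp(j^2)\rceil,\qquad \ell_j=\ln n_j .$$
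They satisfy $\ln\ln\ell_j\sim2\ln j$ and
$$r^*_{n_j}\,\ell_{j-1}^{S-2}=O(j^3e^{-2j}). \tag{8}$$
For a given test, let $G_{j,z}(\nu)$ be the probability of a rejection during $(n_{j-1},n_j]$ when the test starts from state $z$ at time $n_{j-1}$. If every time in this interval has a rejecting state, then $G_{j,z}$ is the killing probability of a chain with $S-1$ live states, namely the accepting ones.

**Lemma 5** *Suppose there are states $z_j$ and $\eta>0$ such that $\mathbf P_\nu\{Z_{n_{j-1}}=z_j\}\ge\eta$ and $G_{j,z_j}(\nu)\ge1/j$ for all large $j$. Then the test rejects infinitely often with $\mathbf P_\nu$-probability at least $\eta$.*

**Proof** The ratio
$$\sum_{j\le i}j^{-1}1\{Z_{n_{j-1}}=z_j\}\Big/\sum_{j\le i}j^{-1}$$
lies in $[0,1]$ and has expectation at least $\eta-o(1)$. By Fatou's lemma, its upper limit is positive with probability at least $\eta$. On that event, the conditional probabilities of a rejection in the successive intervals have infinite sum. Lévy's conditional Borel–Cantelli lemma completes the proof. ■

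**Theorem 6** *Let $S\ge3$. There is $c=c(S,d,d',\Lambda)>0$ with the following property. Every $S$-state test that almost surely rejects only finitely often under the uniform law on the cube satisfies (3) with $\mathcal A=\mathcal K$ and $\epsilon_n=r_n$.*

**Proof** Let $x,y$ denote the first coordinates of the two vectors, and put
$$f_\theta=1+\theta(2x-1)(2y-1).$$
Both marginals are uniform, and $\gamma(f_\theta)=c_0|\theta|$. Here $c_0>0$ because $\Lambda$ has full support.

Suppose (3) fails. Then, for some $\beta>0$ and all large $n$, the power on $\mathcal K(cr_n)$ is at least $\beta$. In particular, every large time has a rejecting state.

Put $\theta_j=cr_{n_j}/c_0$. By Lemma 1(i) and (8), the laws of $Z_{n_{j-1}}$ under $f_{\theta_j}$ and $f_0$ differ by $o(1)$. Thus
$$\beta-o(1)\le\sum_z\mathbf P_{f_0}\{Z_{n_{j-1}}=z\}\,G_{j,z}(f_{\theta_j}). \tag{9}$$
For some $z=z_j$, both factors are at least $\eta=\beta/(2S)$. Integrating Lemma 1(ii), with $S-1$ live states, gives
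$$G_{j,z_j}(f_0)+n_j^{-1}\ge\eta\exp(-C\theta_j\ell_j^{S-2})\ge\eta j^{-1/2},$$
provided $c$ is small and $j$ is large. Lemma 5 now contradicts the assumption on the uniform law. ■

With two states, Lemma 1(i) bounds the difference between the rejection probabilities under $f_\theta$ and $f_0$ by $C|\theta|$ for all $n$. No two-state test is therefore consistent.

### 3.3 The $\alpha$-level test

The triple logarithm disappears when only one decision is required.

**Corollary 7** *Fix $S\ge3$ and $0<\alpha<\beta<1$. Consider $S$-state tests with $\mathbf P\{D_n=1\}\le\alpha$ throughout $\mathcal H_0$. The infimum of those $\epsilon$ for which such a test has power at least $\beta$ on $\mathcal K(\epsilon)$ is of exact order $(\ln n)^{-(S-2)}$.*

**Proof** For the upper bound, take the dictionary of Theorem 4 with $N=\lfloor n^{1/(2S)}\rfloor$. Thin the list of Lemma 2 by $\alpha/2$, and reject upon any success. It suffices that $\kappa\epsilon$ be a large constant. The lower bound is Lemma 1(i), applied to $f_\theta$. ■

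## 4. $L_1$-based distance

### 4.1 Strongly consistent test

**Theorem 8** *Let $S\ge3$. There is $C=C(S,d,d',R)$ such that, for each $\alpha\in(0,1)$, some strongly consistent $S$-state test satisfies (2) with $\mathcal A=\mathcal L$ and $\epsilon_n=r_n^*$. Under $\mathcal H_0$, its probability of ever rejecting is at most $\alpha$.*

**Proof** Partition $[0,1]^d$ and $[0,1]^{d'}$ into cubes $A$ and $B$ of side $1/M$, where $M=\lceil\lambda^S\rceil$. Take $J=M^{d+d'+1}$ and the pairs $(1_A,1_B)$, with weights $\mu_1(A)\mu_2(B)$.

For $f\in\mathcal F$, the function $f-f_1f_2$ has a bounded Lipschitz constant. Therefore
$$\sum_{A,B}|\Delta|\ge\|f-f_1f_2\|_1-C/M.$$
We also have $\sum_{A,B}\Delta=0$, $\sum_B|\Delta|\le2a$, $\sum_A|\Delta|\le2b$ and $a(1-a)^J\le1/J$. By the Cauchy–Schwarz inequality,
$$\begin{aligned}\delta(\nu)&\ge\sum_{A,B}\big((-1)^{S-1}\Delta\big)_+\big(1-(1-a)^J\big)\big(1-(1-b)^J\big)\\&\ge\frac12\sum_{A,B}|\Delta|-\frac{2(M^d+M^{d'})}J\ \ge\ \frac12\|f-f_1f_2\|_1-O(\lambda^{-S}).\end{aligned}$$
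Now $\kappa\asymp\lambda^{S-2}/\ln\lambda$, and Proposition 3 applies as in Theorem 4. ■

### 4.2 Lower bound

The test of Theorem 8 loses a factor $\ln\ln n$ by examining small cells. This loss is unavoidable.

**Theorem 9** *Let $S\ge3$. There is $c=c(S,s)>0$ with the following property. Every $S$-state test that almost surely rejects only finitely often under each density in $\mathcal F$ satisfying $\mathcal H_0$ obeys (3) with $\mathcal A=\mathcal L$ and $\epsilon_n=r_n^*$.*

The reason is that a chain can respond at full strength to rare events with only one sign, determined by the parity of its number of states. It therefore cannot treat an excess in one small cell and a deficit in another as strong evidence together.

To state this, fix $C_0>0$. Call a direction *rare* if, for every time $t$, state $y$ and set of states $E$,
$$\dot q_t(y,E)\le\frac{C_0}{\ln\ell}\,q_t(y,E)\ln\frac1{q_t(y,E)}, \tag{10}$$
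with the convention $0\ln(1/0)=0$.

**Proposition 10** *Fix $w\ge1$ and $C_0$, and let $n$ be large. Let $U$ be the probability that a chain with $w$ live states ends in a given live state. There are disjoint sets of paths ending in that state, not depending on the direction, whose probabilities $U_\tau$ have the following properties for every direction and all $|\theta|\le\ell^{1/4-w}$.*

1. *$0\le U-\sum_\tau U_\tau\le n^{-4}$.*
2. *$U_\tau>0$, $\ |\partial_\theta\ln U_\tau|\le C\ell^w$, and $|\partial_\theta^2\ln U_\tau|\le C\ell^{2w-1}$.*
3. *If the direction is rare, then $(-1)^{w-1}\partial_\theta\ln U_\tau\le C\ell^w/\ln\ell$ at $\theta=0$.*

The proof is in Appendix A. We use the proposition to compare two random-sign mixtures, of the kind familiar in minimax testing (Ingster and Suslina, 2003). One mixture is dependent, while the other perturbs only a marginal.

**Proof of Theorem 9** Suppose the power on $\mathcal L(cr_n^*)$ is at least $\beta>0$ for all large $n$. Every large time then has a rejecting state. It also has an accepting state, by the assumption on $\mathcal H_0$. Put $w=S-2$ and $\eta=\beta/(2S)$. We construct a null density to which Lemma 5 applies.

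*The perturbations.* All densities below depend only on the first coordinates $x,y$. Fix a smooth function $\psi:\mathbb R\to[0,1]$, supported in $(0,1/2)$, with integral $\bar\psi>0$. Set
$$\epsilon_j=10c\,r^*_{n_j}/\bar\psi,\qquad m_j=\lceil\ell_j^{1/(2s)}\rceil .$$
Starting from $\phi_{j_0}=1$, we define null densities $\phi_j(x)$ recursively. At stage $j$, we drop the index from $n,\ell,\epsilon,m,\phi$. For $i=1,\ldots,m$, let $\psi_i(x)=\psi(mx-i+1)$ and
$$h_{i0}=\psi_i(x)\,y-\frac{\bar\psi}{2m},\qquad h_{i1}=\psi_i(x)(1-y)-\frac{\bar\psi}{2m}.$$
Both functions integrate to zero. For $\xi\in\{-1,1\}^m$, define
$$f^\xi=\phi+\epsilon\sum_i\xi_i(h_{i0}-h_{i1}),\qquad \phi^\xi=\phi+2\epsilon\sum_i\xi_i(h_{i0}+h_{i1}).$$
Each $\phi^\xi$ depends on $x$ alone, so it satisfies $\mathcal H_0$. One of them will be $\phi_{j+1}$.

The perturbations at stage $j$, and their derivatives up to order $s$, are $O(\epsilon_jm_j^s)$. This is summable in $j$. For large $j_0$, all these densities and the limit $\phi_\infty$ therefore belong to $\mathcal F$ and take values in $[1/2,3/2]$.

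With $a=\bar\psi\sum_i\xi_i/m$, direct calculation gives
$$\|f^\xi-f^\xi_1f^\xi_2\|_1=\frac\epsilon2\int_0^1\Big|\sum_i\xi_i\psi_i-a\phi\Big|\,dx.$$
The integral is at least $\bar\psi-|a|$. It is also at least $|a|/4$, since all the $\psi_i$ vanish on a set of measure $1/2$. It is thus at least $\bar\psi/5$, and every $f^\xi$ lies in $\mathcal L(cr_n^*)$.

Let $\xi$ be uniform. Averaging the argument for (9) over $\xi$ yields a state $z_j$ such that, with $G=G_{j,z_j}$,
$$\mathbf P_\phi\{Z_{n_{j-1}}=z_j\}\ge\eta,\qquad \mathbf E_\xi G(f^\xi)\ge\eta. \tag{11}$$

*Removing one state.* The chain defining $G$ has $S-1$ live states. Form an auxiliary chain by sending every killing transition to a fixed live state of the same time. Let $z^*_t$ be a most likely state of the auxiliary chain at time $t$ under $\phi$. Its probability is at least $1/(S-1)$. Under $f^\xi$ or $\phi^\xi$, this changes by $O(\epsilon\ell^{S-3})=o(1)$, by Lemma 1(i).

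Let $p_t$ be the probability that the original chain is at $z_t^*$ at time $t$. The two chains agree until the first killing. Hence $p_t\ge1/S-G$ under each of these densities.

Let $E_{t,u}$ be the probability that the original chain, started at $z_t^*$ at time $t$, is killed at time $u$ without meeting the sequence $z^*$ in between. Decomposing by the last such visit gives $G=\sum_{t<u}p_tE_{t,u}$. For $\Gamma=\sum_{t<u}E_{t,u}$, we obtain $(1/S-G)\Gamma\le G\le\Gamma$, and so
$$\frac{\min(1,\Gamma)}{2S}\le G\le\Gamma. \tag{12}$$

Each $E_{t,u}$ is a probability of the type in Proposition 10, with $w=S-2$ live states. At intermediate times these are the live states other than $z^*$. At time $u$, the single live state represents killing at that time. Applying the proposition at $\phi$ to every $E_{t,u}$ gives a family $(U_\tau)$ with
$$\sum_\tau U_\tau\le\Gamma\le\sum_\tau U_\tau+n^{-2} \tag{13}$$
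under all $f^\xi$ and $\phi^\xi$. These densities lie in the permitted range, because $\epsilon=\ell^{-w+o(1)}$.

*Comparing the mixtures.* Fix $\tau$. For $b\in\{0,1\}$, let $g_{ib}$ be $\epsilon$ times the derivative of $\ln U_\tau$ at $\phi$ along $h_{ib}$. Put
$$M=\epsilon\ell^w=(10c/\bar\psi)\ln\ell\cdot\ln\ln\ell.$$
Every signed sum of the $h_{ib}$ is bounded by 2, so property 2 gives $\sum_{i,b}|g_{ib}|\le CM$. The same property bounds the Taylor remainder of $\ln U_\tau$ by $CM^2/\ell=o(1)$. Thus, uniformly in $\tau$,
$$\frac{\mathbf E_\xi U_\tau(f^\xi)}{\mathbf E_\xi U_\tau(\phi^\xi)}=(1+o(1))\prod_{i=1}^m\frac{\cosh(g_{i0}-g_{i1})}{\cosh(2(g_{i0}+g_{i1}))}. \tag{14}$$

Let $h$ be a sum of at most $\sqrt m$ distinct functions $h_{ib}$. Then $-m^{-1/2}\le h\le1$. Along $h/2$, any probability $q=\int g\phi$ with $0\le g\le1$ satisfies
$$\dot q=\tfrac12\int gh=-\tfrac12\int(1-g)h\le\min\{q,\ m^{-1/2}(1-q)\}\le\frac{4q\ln(1/q)}{\ln m}.$$
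For the last step, use the first term of the minimum when $q\le m^{-1/4}$, and the second otherwise. This direction is therefore rare, with $C_0=8s$.

Put $v_i=\max_b((-1)^{w-1}g_{ib})_+$, and let $\mathcal I$ index the $\lfloor\sqrt m\rfloor$ largest $v_i$. Property 3 and the bound $\sum_iv_i\le CM$ give
$$\sum_{i\in\mathcal I}v_i\le\frac{CM}{\ln\ell},\qquad\sum_{i\notin\mathcal I}v_i^2\le\frac{CM^2}{\sqrt m}=o(1).$$
Considering equal and opposite signs separately shows that
$$|g_{i0}-g_{i1}|\le|g_{i0}+g_{i1}|+2v_i.$$
For $a,v\ge0$ we have the two bounds
$$\cosh(a+2v)\le e^{2v}\cosh 2a,\qquad \cosh(a+2v)\le\sqrt{\cosh 2a\,\cosh 4v}\le e^{4v^2}\cosh 2a.$$
Use the first for $i\in\mathcal I$ and the second for $i\notin\mathcal I$. The ratio (14) is then at most
$$2e^{CM/\ln\ell}=2(\ln\ell)^{10Cc/\bar\psi}.$$
Since $\ln\ell\sim j^2$, this is at most $2\sqrt j$ when $c=c(S,s)$ is small and $j$ is large.

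Combining this with (11)–(13), we get
$$\eta\le2\sqrt j\ \mathbf E_\xi\Gamma(\phi^\xi)+n^{-2}.$$
Some $\xi$ therefore has $\Gamma(\phi^\xi)\ge\eta/(3\sqrt j)$. By (12), $G(\phi^\xi)\ge2/j$, provided $j_0$ is large. Set $\phi_{j+1}=\phi^\xi$.

*The limiting null density.* We have $\|\phi_\infty-\phi_j\|_\infty=O(\epsilon_j)$. By Lemma 1(i) and (8), for all large $j$,
$$\mathbf P_{\phi_\infty}\{Z_{n_{j-1}}=z_j\}\ge\eta-C\epsilon_j\ell_{j-1}^{w}\ge\frac\eta2,\qquad G_{j,z_j}(\phi_\infty)\ge\frac2j-C\epsilon_{j+1}\ell_j^{w}\ge\frac1j.$$
By Lemma 5, the test rejects infinitely often with positive probability under the null density $\phi_\infty\in\mathcal F$. This is a contradiction. ■

## 5. Conclusion

For every fixed $S\ge3$, we have found the order of the optimal separation for strongly consistent $S$-state tests of independence on the unit cube. It is $r_n$ in the kernel distance, and $r_n\ln\ln n$ in the $L_1$ distance over smooth densities. Each further state gains a factor $\ln n$, while dimension and smoothness affect only the constants.

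Three questions remain open. The first is the value of those constants. The second is whether the factor $\ln\ln n$ is also necessary for the $L_1$ distance at a fixed sample size, since our proof uses the requirement of finitely many errors. The third is how the rates approach their polynomial values when $S$ grows with $n$.

## Appendix A. Proof of Proposition 10

For a chain with $w$ live states on times $0,\ldots,T$, let $\pi_t(z)$ be the probability of the live state $z$ at time $t$, and let $Q_t=\sum_z\pi_t(z)$. Call the chain *stable* if $Q_T\ge3/4$ at $\theta=0$.

The *spine* of a stable chain is a sequence $z_t^*$ of most likely live states at $\theta=0$. Put $p_t=\pi_t(z^*_t)$. Lemma 1(i) gives $|\dot p_t|\le C\ell^{w-1}$, so $p_t\ge1/(2w)$ throughout the range $|\theta|\le\ell^{1/4-w}$.

**Step 1: stable chains.** We claim that in this range, for every fixed $K$, each $B=\pi_u(z)$ satisfies
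$$|\dot B|\le C\ell^{w-1}(B+n^{-K}),\qquad|\ddot B|\le C\ell^{2w-2}(B+n^{-K}). \tag{15}$$

On the spine, the first bound follows from $p_u\ge1/(2w)$. Off the spine, decompose by the last visit to it:
$$B=\sum_{t<u}p_tV_{t,u}.$$
Here $V_{t,u}$ is the probability of travelling from $z_t^*$ to $z$ while avoiding the spine, which involves $w-1$ live states. Lemma 1(ii) gives $|\dot V_{t,u}|\le C\ell^{w-1}(V_{t,u}+n^{-K-1})$. Together with $|\dot p_t|\le C\ell^{w-1}p_t$, this proves the first bound. The argument applies to every direction at $q+\theta\dot q$.

The passage to second order follows an idea of Chattopadhyay et al. (2018). Let
$$W_t(y)=\sum_{y'}\dot q_t(y,y')\,\mathbf P\{\text{state }z\text{ at time }u\mid\text{state }y'\text{ at time }t\}.$$
Since the transitions are affine in $\theta$,
$$\dot B=\sum_{t,y}\pi_{t-1}(y)W_t(y),\qquad\ddot B=2\sum_{t,y}\dot\pi_{t-1}(y)W_t(y).$$
Multiplying each row of $\dot q$ by the sign of $W_t(y)$ and using the first bound, we get
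$$\sum_{t,y}\pi_{t-1}(y)|W_t(y)|\le C\ell^{w-1}(B+n^{-K}).$$
Now apply the first bound, with $K+1$, to each $\dot\pi_{t-1}(y)$. As $|W_t(y)|\le1$, the second bound follows.

In particular, $B+n^{-K}$ varies only by a factor $1+o(1)$ over the range of $\theta$.

**Step 2: properties 1 and 2.** Divide each surviving path of an arbitrary chain into rounds. A round that starts from a live state at time $t$ runs to the last time $u\le T$ at which survival from that start has probability at least $3/4$, computed at $\theta=0$. Record the state at time $u$. If $u<T$, record also the state at time $u+1$, and start a new round there.

Let $U_\tau$ be the probability of the paths with record $\tau$. It is a product with at most two factors per round. One is a probability $B$ in a stable chain, and the other is a single transition probability.

At $\theta=0$, the probability of surviving from the start of one round to the start of the next is below $3/4$. By Lemma 1(i), it is at most $4/5$ throughout the range of $\theta$. Records with more than $k=\lceil25\ell\rceil$ rounds therefore have total probability at most $n^{-5}$.

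There are at most $(w+1)^{2k}$ other records, because the recorded states determine the times. Choose $K=K(w)$ with $(4w+4)^{2k}n^{-K}\le n^{-5}$.

Suppose one of these records has $U_\tau(0)<n^{-K}$. Each of its factors satisfies $B(\theta)\le2(B(0)+n^{-K})$. If some factor is below $n^{-K}$ at zero, then $U_\tau(\theta)\le4n^{-K}$. Otherwise $U_\tau(\theta)\le4^{2k}U_\tau(0)$. Such records also have total probability at most $n^{-5}$.

Retain the records that end in the given state, have at most $k$ rounds, and satisfy $U_\tau(0)\ge n^{-K}$. Property 1 follows.

Every factor of a retained record stays above $n^{-K}/2$. By (15), the first and second derivatives of its logarithm are $O(\ell^{w-1})$ and $O(\ell^{2w-2})$. For a single transition, both are $O(1)$. Summing over the $O(\ell)$ factors gives property 2.

**Step 3: conditioning on survival.** For a stable chain with $w\ge2$, we claim that at $\theta=0$,
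$$\dot\pi_u(z)=\pi_u(z)\frac{\dot Q_u}{Q_u}+O(\ell^{w-2}). \tag{16}$$

We use a revival device from the theory of killed processes (see Del Moral, 2004). Freeze $\bar\pi_t=\pi_t/Q_t$ at its value for $\theta=0$. Whenever the chain would be killed at time $t$, move it instead to a state drawn from $\bar\pi_t$. The revived chain has only $w$ states. By induction on $t$, its law at $\theta=0$ is $\bar\pi_t$.

Decomposing by the first revival, the probability that this chain is at $z$ at time $u$ is
$$\tilde\pi=\pi_u(z)+\sum_{t\le u}(Q_{t-1}-Q_t)H_t.$$
Here $H_t$ is the same probability when the revived chain starts from $\bar\pi_t$ at time $t$. At $\theta=0$, we have $H_t=\bar\pi_u(z)$ for every $t$. By Lemma 1(i), the derivatives of $\tilde\pi$ and $H_t$ are $O(\ell^{w-2})$. On differentiating, the terms involving $\dot Q$ telescope, and (16) follows.

**Step 4: property 3.** We work at $\theta=0$ in a rare direction, and use induction on $w$. For $w=1$, $U_\tau$ is a product of transition probabilities. Then (10) gives
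$$\frac{\dot U_\tau}{U_\tau}\le\frac{C_0\ln(1/U_\tau)}{\ln\ell}\le\frac{C\ell}{\ln\ell}.$$

Let $w\ge2$, $\sigma=(-1)^{w-1}$ and $b=\ell^{w-1}/\ln\ell$. We first show that every stable chain satisfies
$$\sigma\dot Q_T\le Cb. \tag{17}$$
Let $E_{t,u}$ be the probability of being killed at time $u$, starting from the spine at time $t$, without returning to it in between. Then
$$1-Q_v=\sum_{t<u\le v}p_tE_{t,u}. \tag{18}$$
In particular, $\sum_{t<u}E_{t,u}\le C$.

Each $E_{t,u}$ is the probability of a final live state in a chain with $w-1$ live states, and that chain inherits (10). Apply the induction hypothesis to it. The omitted paths have probability at most $n^{-4}$. Since $|\dot q|\le q$, their derivative is at most $n^{-3}$ in absolute value. Hence
$$\sigma\dot E_{t,u}\ge-CbE_{t,u}-n^{-3}.$$

Put $x_v=-\sigma\dot Q_v$ and $F_v=\sum_{t<u\le v}p_t(\sigma\dot E_{t,u})_+$. Differentiating (18), and using (16) for $\dot p_t$, gives
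$$x_v=F_v-\sum_{t<u\le v}\frac{p_tE_{t,u}}{Q_t}\,x_t+e_v,\qquad|e_v|\le C_1b,$$
for a constant $C_1$. By stability, the coefficients of the $x_t$ sum to at most $1/3$. Also $0\le F_v\le F_T$. Therefore $\max_v|x_v|\le\frac32(F_T+C_1b)$, and
$$x_T\ge F_T-\tfrac12(F_T+C_1b)-C_1b\ge-\tfrac32C_1b.$$
This proves (17).

Finally, consider the factors of a retained $U_\tau$.

- A stable-chain factor $B\ge\ell^{-1/2}$ has $\sigma\dot B/B\le Cb+C\ell^{w-3/2}\le Cb$, by (16) and (17). There are $O(\ell)$ such factors.
- A stable-chain factor $B<\ell^{-1/2}$ has $|\dot B/B|\le C\ell^{w-1}$, by (15). There are at most $2K\ell/\ln\ell$ such factors, since $U_\tau\ge n^{-K}$.
- The single transitions contribute $O(\ell)$ in total.

Adding these contributions gives $\sigma\dot U_\tau/U_\tau\le C\ell^w/\ln\ell$, which completes the induction. ■
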